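# Exact Conservation Law at the Edge of a Milnor-Like Attractor and Its Optimal Smoothness

Claude

*Autonomous unpublished manuscript*

When two hidden units of a three-layer perceptron coincide, the loss may have a line of critical points on which an attractive part meets a repulsive part. Near the meeting point, the learning dynamics truncated at the second order is known to conserve a quadratic form. Here we ask whether the untruncated dynamics conserves anything. We prove that it does, both for the gradient flow and for gradient descent with a finite learning constant. The quadratic form is the leading term of an exact conserved quantity, which describes the local basin and gives the limit of every trapped trajectory. Its gradient is Hölder continuous with exponent 1/2. This exponent is optimal, even for analytic networks, unless an explicit matrix built from second derivatives is scalar, in which case every exponent below 1 is attained. For sigmoidal perceptrons with bias terms, the generic exponent is exactly 1/2.

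## 1 Introduction

The smallest perceptron in which hidden units can coincide is

$$f_{(2)}(x;\theta)=v_1\varphi(w_1\cdot x)+v_2\varphi(w_2\cdot x),\qquad \theta=(w_1,w_2,v_1,v_2).$$

Here $v_i\in\mathbb R$ and $w_i\in\mathbb R^\nu$. For $n$ inputs with bias terms, $x=(1,x_1,\dots,x_n)$ and $\nu=n+1$; without bias terms, $\nu=n$. We write $f_{(1)}(x;w,v)=v\varphi(w\cdot x)$ for the one-unit model, and $L_{(d)}=\mathbb E_x[\ell(x,f_{(d)})]$ for the averaged loss. We assume that $\varphi$ and $\ell(x,\cdot)$ are smooth and that derivatives of all orders may be taken under the expectation. Learning means either gradient descent with learning constant $\varepsilon>0$,

$$\theta(t+\varepsilon)=\theta(t)-\varepsilon\nabla L_{(2)}(\theta(t)),\tag{1.1}$$

or the gradient flow $\dot\theta=-\nabla L_{(2)}(\theta)$, which we regard as the case $\varepsilon=0$.

Fukumizu and Amari (2000) showed that a local minimizer $(w^*,v^*)$ of $L_{(1)}$ produces a line of critical points of $L_{(2)}$, which may contain both local minimizers and saddle points. Such a line is called a Milnor-like attractor. Wei, Zhang, Cousseau, Ozeki, and Amari (2008) integrated the nearby flow after freezing the fast parameters. Tsutsui (2020) constructed a center manifold at the point $\theta_1=(w^*,w^*,v^*,0)$, where the stability changes. After discarding terms of order three and higher, he obtained the trajectories

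$$\|u\|^2-(z-v^*)^2=\text{const},\tag{1.2}$$

where $z=v_1-v_2$ and $u=-(w_2-w^*)+O(|\theta-\theta_1|^2)$. Later studies treat online learning near the line (Sato, Tsutsui, & Fujiwara, 2022), the landscape around it (Martinelli, van Meegen, Şimşek, Gerstner, & Brea, 2025), and the classification of its points for many duplicates (Ding, Li, & Sun, 2026).

Equation 1.2 resembles the balancedness law of homogeneous networks (Du, Hu, & Lee, 2018). Laws of that kind hold for all data, and they have been classified for many architectures (Marcotte, Gribonval, & Peyré, 2023; "Beyond homogeneity," 2026). A finite learning constant generally breaks the quadratic ones (Kunin, Sagastuy-Brena, Ganguli, Yamins, & Tanaka, 2021). Equation 1.2 lies outside that theory, since it depends on the data through $(w^*,v^*)$. To our knowledge, it has not been asked whether it approximates an exact law or is an artifact of the truncation.

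The objective of this article is to answer this question. An exact law always exists, also for equation 1.1, and it is of class $C^{1,1/2}$. We give a necessary and sufficient condition for the exponent to be improvable. The difficulty lies at the boundary of the basin: inside the basin, any function of the limit point is conserved, but the boundary consists of trajectories that approach the degenerate point $\theta_1$.

Our tools have classical origins. Correcting an integral order by order is the method of Poincaré and Dulac, and the loss of smoothness on passing a saddle is familiar in the plane (Roussarie, 1998). The integral in section 5 is of Melnikov type. Rescaling at nonstrict saddles was used by Achour, Hryniewicz, and Westdickenberg (2025) to prove avoidance theorems.

Section 2 fixes the setting. Section 3 states the results and computes the reduced system beyond the second order. Section 4 constructs the conserved quantity, and section 5 proves that its smoothness is optimal. Section 6 concludes.

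## 2 Milnor-Like Attractor and Its Approximate Integral

Let $\theta^*=(w^*,v^*)$ be a critical point of $L_{(1)}$ with $v^*\ne0$, whose Hessian matrix $M$ is positive definite. The points

$$\theta_\lambda=(w^*,w^*,\lambda v^*,(1-\lambda)v^*),\qquad\lambda\in\mathbb R,$$

form the *critical line* of $L_{(2)}$. Let $\partial\ell$ be the derivative of $\ell$ in its second argument, and put

$$H=\mathbb E_x\big[\partial\ell(x,f_{(1)}(x;\theta^*))\,v^*\varphi''(w^*\cdot x)\,xx^T\big].$$

**Proposition 1** (Fukumizu & Amari, 2000; Tsutsui, 2020). *If $H$ is positive definite, $\theta_\lambda$ is a local minimizer for $0<\lambda<1$ and a saddle point for $\lambda\notin[0,1]$. If $H$ is negative definite, the two ranges exchange roles.*

We assume throughout that $H$ is definite and that $\varepsilon\|\nabla^2L_{(2)}(\theta_1)\|<1$. Exchanging the two units transfers all results from $\theta_1$ to $\theta_0$. Up to cubic terms, the left side of equation 1.2 is

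$$C_0=|w_2-w^*|^2-(z-v^*)^2.$$

**Definition 1.** *A continuous function $C$ on a neighborhood of $\theta_1$ is conserved if it is constant on every piece of a trajectory contained in that neighborhood. It is an exact completion if, in addition, $C=C_0+o(|\theta-\theta_1|^2)$.*

To treat both kinds of learning together, we write $DF(t)=(F(t+\varepsilon)-F(t))/\varepsilon$ for $\varepsilon>0$ and $DF=\dot F$ for $\varepsilon=0$. For $\varepsilon>0$, a time integral $\int_s^t$ along a trajectory means $\varepsilon\sum_{s\le t'<t}$. The symbols $\lesssim$ and $\asymp$ denote comparisons up to positive constants, and $\kappa$ denotes a small positive constant.

## 3 Conservation Law of Milnor-Like Attractor

**3.1 Brief Review of the Reduction Principle.** The Hessian form of $L_{(2)}$ at $\theta_1$ is the form $M$ evaluated at $(\delta w_1,\delta v_1+\delta v_2)$. It is positive semidefinite, and its kernel is parameterized by $(w_2,z)$. We use the following version of the center manifold theorem, valid for flows and local diffeomorphisms. It does not require the equilibrium to be stable.

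**Proposition 2** (Reduction principle: Shilnikov, Shilnikov, Turaev, & Chua, 1998, chap. 5; see also Fenichel, 1977). *For every finite $k$, there are $C^k$ coordinates $(p,y)$ centered at $\theta_1$, tangent to the kernel and the range of the Hessian, respectively, in which learning takes the form*

$$Dp=X(p),\qquad Dy=-Y(p,y)\,y.$$

*Here $Y$ is continuous, and $Y(0,0)$ is the restriction of the Hessian to its range.*

Thus $y$ decays exponentially, and the center manifold $W=\{y=0\}$ contains the critical line near $\theta_1$. We take $k\ge8$. Let $\sigma=\pm1$ be the sign of the definite matrix $H/v^*$. We choose $p=(a,\zeta)$ so that, on $W$,

$$a=w_2-w^*,\qquad \zeta=\sigma(v^*-z).$$

Off $W$, these identities hold up to quadratic terms. In $W$, the critical line is $\{a=0\}$, and its attractive part is $\zeta>0$. We put

$$\rho=|p|,\qquad A=\frac{\sigma H}{2v^*}>0,\qquad q(a)=a\cdot Aa .$$

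**3.2 Main Results.** A function is of class $C^{1,\alpha}$ if its gradient is Hölder continuous with exponent $\alpha$.

**Theorem 1.** *There is an exact completion $C$ of class $C^{1,1/2}$ such that $C=C_0+O(|\theta-\theta_1|^3)$, and $C=-(z-v^*)^2$ on the critical line.*

*Let $\mathcal U$ be a small neighborhood of $\theta_1$. A trajectory starting sufficiently close to $\theta_1$ stays in $\mathcal U$ forever if and only if its initial point satisfies either $a=0$, or both $\zeta\ge0$ and $C\le0$. It then converges to a point of the critical line with $|z-v^*|=\sqrt{-C}$.*

To state the second result, we split $M^{-1}$ according to $(w,v)$ and define a $\nu\times\nu$ matrix $B$:

$$M^{-1}=\begin{pmatrix}N&m\\ m^T&\mu\end{pmatrix},\qquad B=N+\Big(\mu-\frac{3\varepsilon}2\Big)I.\tag{3.1}$$

**Theorem 2.** *The following are equivalent.*

1. *$HB$ is a scalar multiple of the identity.*
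2. *Some exact completion is of class $C^{1,\alpha}$ for every $\alpha<1$.*
3. *Some exact completion is of class $C^{1,\alpha}$ for some $\alpha>1/2$.*

*If these conditions fail, all derivatives of every $C^\infty$ conserved function vanish at $\theta_1$. In particular, every analytic conserved function is constant near $\theta_1$.*

Condition 1 is automatic for $\nu=1$, which includes example 1 of Tsutsui (2020). With bias terms, $\nu\ge2$, and the condition is exceptional. The next statement is proved in the appendix.

**Proposition 3.** *Let $\ell(x,y)=(y-T(x))^2/2$, and let $\varphi$ be $\tanh$ or the logistic function. Suppose that the input has a density and finite moments, and that $\nu\ge2$. Fix $\theta^*$ with $v^*\ne0$ and $w^*\cdot x$ nonconstant, and let $2\varepsilon\,\mathbb E_x[\varphi(w^*\cdot x)^2]<1$. Then every symmetric matrix $H$ arises from a target $T$ for which $\theta^*$ is critical. The matrix $M$ is determined by $H$, and it is positive definite if $H$ is positive definite or small. The matrices $H$ satisfying condition 1 lie in a proper algebraic subset.*

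**3.3 Reduced Dynamical System.** We write $O_j$ for a $C^3$ matrix function of $p$ whose derivatives of order less than $j$ vanish at the origin. The truncated system is the vector field

$$X_0=(-\zeta Aa,\,-q(a)),$$

which conserves $C_0=|a|^2-\zeta^2$.

**Lemma 1.** *The reduced system has the form*

$$Da=-\zeta Aa+O_2\,a,\qquad D\zeta=-q(a)+a\cdot O_1a.\tag{3.2}$$

*There is a homogeneous cubic $E_3(a)$ such that $E=C_0+(\mu-\varepsilon)\zeta q(a)+E_3(a)$ satisfies*

$$DE=-2\zeta^2\,\Xi(a)+a\cdot O_3a,\qquad \Xi(a)=Aa\cdot BAa-\frac{\sigma}{2v^*}q(a).\tag{3.3}$$

Note that condition 1 of theorem 2 holds exactly when $\Xi$ is a multiple of $q$.

**Proof.** We take $\sigma=1$; the other case follows by changing the signs of $\zeta$ and $A$. With $G(w)=\mathbb E_x[\partial\ell(x,f_{(2)}(x;\theta))\varphi(w\cdot x)]$, learning reads

$$Dw_i=-v_i\nabla G(w_i),\qquad Dv_i=-G(w_i).$$

Let $G_*$ be this function at $\theta=\theta_1$. Then $G_*(w^*+a)=q(a)+G_3(a)+O(|a|^4)$ for a homogeneous cubic $G_3$.

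Put $v=v_1+v_2$. On $W$, the functions $w_1-w^*$ and $v-v^*$ are $O(\rho^2)$, with gradients $O(\rho)$. Since $Dp=O(\rho^2)$, both $Dw_1$ and $Dv$ are $O(\rho^3)$. Also $v_2=(\zeta+v-v^*)/2$, and hence

$$f_{(2)}(x;\theta)=f_{(1)}(x;\tilde w,v)+O(\rho^3),\qquad \tilde w=w_1+\frac{\zeta a}{2v^*}.\tag{3.4}$$

In particular, $G-G_*$ and its $w$-derivatives are $O(\rho^2)$, so $G(w_2)=G(w_1)+q+O(\rho^3)$. The bounds on $Dw_1$ and $Dv$ now give

$$\nabla G(w_1)=O(\rho^3),\qquad G(w_1)=-q/2+O(\rho^3).$$

By equation 3.4, the following equalities hold up to $O(\rho^3)$:

$$M\begin{pmatrix}\tilde w-w^*\\ v-v^*\end{pmatrix}=\nabla L_{(1)}(\tilde w,v)=\begin{pmatrix}v\nabla G(\tilde w)\\ G(\tilde w)\end{pmatrix}=\begin{pmatrix}\zeta Aa\\-q/2\end{pmatrix}.\tag{3.5}$$

Let $\gamma=\nabla(G-G_*)(w^*)$. From $\nabla G(w_1)=O(\rho^3)$, we get $\gamma=-2A(w_1-w^*)+O(\rho^3)$. Solving equation 3.5 gives, again up to $O(\rho^3)$,

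$$v-v^*=\zeta\,m\cdot Aa-\frac\mu2q,\qquad \gamma=\frac{\zeta}{v^*}Aa-2\zeta ANAa+qAm.\tag{3.6}$$

The slow equations are

$$Da=-\tfrac12(\zeta+v-v^*)(2Aa+\nabla G_3+\gamma)+O(\rho^4),$$

$$D\zeta=G(w_1)-G(w_2)=-(q+G_3+\gamma\cdot a)+O(\rho^4).$$

The function $Da$ vanishes on $\{a=0\}$. The function $D\zeta$ vanishes there to the second order, since both $w_2-w_1$ and $\nabla G(w_1)$ vanish on the critical line. Taylor's formula in $a$ yields equation 3.2.

We substitute these expansions and equation 3.6 into

$$DC_0=2a\cdot Da-2\zeta D\zeta+\varepsilon\big(|Da|^2-(D\zeta)^2\big).$$

Up to $O(\rho^5)$, the result is

$$(\mu-\varepsilon)q^2+\zeta^2\Big(\frac q{v^*}-2Aa\cdot NAa+\varepsilon|Aa|^2\Big)-\zeta\,(G_3+q\,m\cdot Aa).$$

Since $A$ is definite, the operator $Aa\cdot\nabla$ is invertible on homogeneous cubics. Choosing $E_3$ with $Aa\cdot\nabla E_3=-(G_3+q\,m\cdot Aa)$ removes the last term. The identity $X_0(\zeta q)=-q^2-2\zeta^2|Aa|^2$ then gives $DE=-2\zeta^2\Xi+O(\rho^5)$. By equation 3.2, $DE$ vanishes to the second order on $\{a=0\}$, so the remainder has the form $a\cdot O_3a$. □

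The matrix $M^{-1}$ enters through the displacement of the fast parameters in equation 3.5. For the flow, the obstruction therefore comes from exactly the effect that is lost by freezing them.

**3.4 More General Models.** Theorems 1 and 2 also hold for smooth models

$$f=f_0(x;\tau)+v_1\phi(x;w_1,\tau)+v_2\phi(x;w_2,\tau).$$

As Tsutsui (2020) observed, these include scalar-output perceptrons of any depth and width with a duplicated unit in the last hidden layer. Here $G(w)=\mathbb E_x[\partial\ell\,\phi(x;w,\tau)]$ and $H=v^*\nabla^2G_*(w^*)$. The matrix $M$ is the Hessian of $L_{(1)}$ in $(w,v,\tau)$, and $N$, $m$, $\mu$ are the $(w,v)$-blocks of its inverse.

Indeed, $\tau$ is one more fast parameter, with $D\tau=O(\rho^3)$ on $W$, and equation 3.4 may be differentiated in $\tau$. The right side of equation 3.5 becomes $(\zeta Aa,-q/2,0)$, and the rest of the proof of lemma 1 is unchanged. Sections 4 and 5 use only that lemma and proposition 2.

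## 4 Construction of the Conserved Quantity

We work in a small ball of the $p$-space. For $p\ne0$, let $h=\zeta/|a|\in[-\infty,\infty]$. Equation 3.2 gives

$$\rho\asymp\zeta,\qquad D|a|\asymp-\zeta|a|,\qquad D\zeta\asymp-|a|^2\qquad(h\ge\tfrac12),\tag{4.1}$$

$$Dh=-(1-h^2)\,q/|a|+O(\rho^2)\le-\kappa\rho\qquad(|h|\le\tfrac34).$$

A discrete step has length $O(\rho^2)$, so it cannot jump across these sectors.

A trajectory starting in $\{h>-1/2\}$ thus has a *first stage* in $\{h\ge1/2\}$, possibly empty or infinite, followed by a *second stage* in $\{|h|<1/2\}$. In the second stage, $\int\rho\,dt\lesssim1$. Since $|D\rho|\lesssim\rho^2$, the radius changes there only by a bounded factor, and the stage lasts for a time $O(1/\rho)$. Let $t_*\le\infty$ be the time of arrival in $\{h\le-1/2\}$. In that sector, $|\zeta|$ is nondecreasing and $D|a|\ge\kappa|\zeta||a|$. A trajectory there with $a\ne0$ therefore leaves the ball, and it stays in the sector until it does.

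The next lemma is proved in the appendix.

**Lemma 2.** *Let $h(0)>-1/2$, and let $\rho_0=\rho(0)$ be small. Let $\delta=(\delta_a,\delta_\zeta)$ and $\delta^{(2)}$ be the first and second derivatives of $p(t)$ with respect to $p(0)$ along a unit vector. For finite $t\le t_*$,*

$$\int_0^t|a|\rho^j\lesssim\begin{cases}\rho_0^j&(j\ge1),\\ \rho(t)^j&(j<0),\end{cases}\tag{4.2}$$

$$|\delta(t)|\lesssim\frac{\rho_0}{\rho(t)},\qquad|\delta^{(2)}(t)|\lesssim\frac{\rho_0^2}{\rho(t)^3},\tag{4.3}$$

$$\int_0^t\rho^{j+2}|\delta_a|\lesssim\rho_0\,\rho(t)^j\qquad(j<0).\tag{4.4}$$

The time-reversed system also has the form 3.2 after $\zeta$ is replaced by $-\zeta$. For $\varepsilon>0$, this holds because the preceding iterate is $((I+O_1)a,\ \zeta+a\cdot O_0a)$. Hence lemma 2 applies backward in $\{h<1/2\}$ as well.

**Proof of Theorem 1.** Write $R=DE=a\cdot\mathcal R(p)a$. With $\alpha=1/2$, lemma 1 gives

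$$|\nabla^i\mathcal R|\lesssim\rho^{1+2\alpha-i},\qquad i=0,1,2.\tag{4.5}$$

For later use, we assume only that this bound holds for some $\alpha\in[1/2,1)$.

*Step 1: Definition.* Let $\chi$ be a smooth function of $h$, equal to 1 for $h\ge1/4$ and to 0 for $h\le-1/4$. Then $\chi\mathcal R$ and $(1-\chi)\mathcal R$ also satisfy equation 4.5. Define

$$U_t(p)=\int_0^{t\wedge t_*}(\chi R)(p(s))\,ds,$$

with $U_t=0$ on $\{h\le-1/2\}$ and at the origin. The integrand vanishes near time $t_*$, so $U_t$ is $C^2$ away from the origin.

The integrand is $O(|a|\rho^3)$, and by equation 4.3 its first variation is $O(\rho_0|a|\rho)$. Its second variation is bounded by a constant times

$$\rho^{1+2\alpha}|\delta_a||\delta|+|a|\rho^{2\alpha}|\delta|^2+|a|\rho^{1+2\alpha}|\delta^{(2)}|\lesssim\rho_0\rho^{2\alpha}|\delta_a|+\rho_0^2|a|\rho^{2\alpha-2}.$$

Equations 4.2 and 4.4 give, uniformly in $t$,

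$$|U_t|\lesssim\rho_0^3,\qquad|\nabla U_t|\lesssim\rho_0^2,\qquad|\nabla^2U_t|\lesssim\rho_0^2\,\rho(t\wedge t_*)^{2\alpha-2}.\tag{4.6}$$

The integral $U=\lim_{t\to\infty}U_t$ converges absolutely, and $DU=-\chi R$.

Integrating $(1-\chi)R$ over negative times in the same way gives functions $U_t^-$ with the corresponding bounds. Their limit satisfies $DU^-=(1-\chi)R$. We set

$$C=E+U-U^-.$$

Then $DC=0$ and $C=C_0+O(\rho^3)$. On the critical line, $C=E=-\zeta^2$. On a ball of radius $\rho$, the function $C-C_0$ has Lipschitz constant $O(\rho^2)$.

*Step 2: Smoothness.* Since $C$ is conserved and $|C|\lesssim\rho^2$, every trajectory satisfies $\rho^2\gtrsim|C|$. Thus equation 4.6 implies

$$|\nabla^2U_t(p)|\lesssim|p|^2\,|C(p)|^{\alpha-1}.\tag{4.7}$$

Take two points with $\rho=|p|\ge|p'|$, and let $d=|p-p'|$. If $d\ge\kappa\rho$, then $|\nabla U_t(p)-\nabla U_t(p')|\lesssim\rho^2\lesssim d^\alpha$.

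Otherwise, let $e$ be the unit vector with $\nabla C_0(p)=2\rho e$, and join both $p$ and $p'$ to $p+3de$. Each segment has length at most $4d$, and its unit direction has inner product at least $1/2$ with $e$. For small $\kappa$ and $\rho$, the function $C$ therefore increases along it at rate at least $\rho/2$. The integral of $|C|^{\alpha-1}$ over the segment is then $O(\rho^{\alpha-1}d^\alpha)$, and equation 4.7 gives

$$|\nabla U_t(p)-\nabla U_t(p')|\lesssim\rho^{1+\alpha}d^\alpha.$$

So the $U_t$ are bounded in $C^{1,\alpha}$, and the Arzelà–Ascoli theorem gives $U\in C^{1,\alpha}$. The same holds for $U^-$. By proposition 2, $C(p(\theta))$ is an exact completion of class $C^{1,\alpha}$ for the full system.

*Step 3: Trapping.* We have $C>0$ on $\{|h|\le1/2\}$. Hence a point $p\ne0$ with $\zeta\ge0$ and $C\le0$ remains in the first stage forever. Conversely, equation 4.1 shows that a trajectory with an infinite first stage converges to some $(0,\zeta_\infty)$ with $\zeta_\infty\ge0$, so that $C=-\zeta_\infty^2$. Points with $a=0$ are fixed, and all other trajectories leave the ball. The exponential decay of $y$ completes the proof. □

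## 5 Obstruction to Smoothness

We keep the function $C$ of theorem 1 and consider the local basin $\mathcal O=\{C<0,\ \zeta>0\}$ in $W$. Its trajectories stay in the first stage, so on $\mathcal O$,

$$C=E+U,\qquad E(p(t))=E(p)+U_t(p).$$

We first identify $U$ at small scales. Along a trajectory of $X_0$ in $\{\zeta>|a|\}$, the number $c=\zeta^2-|a|^2$ is constant. In the time $ds=\zeta\,dt$, the first component is $e^{-sA}a$. The integral of $-2\zeta^2\Xi$ along this trajectory is therefore

$$V(a,c)=-2\int_0^\infty\big(|e^{-sA}a|^2+c\big)^{1/2}\,\Xi(e^{-sA}a)\,ds.$$

Locally uniformly on $\{\zeta>|a|\}$,

$$\eta^{-3}U(\eta p)\longrightarrow V(a,\zeta^2-|a|^2)\qquad(\eta\downarrow0).\tag{5.1}$$

Indeed, the rescaled trajectories $\eta^{-1}p(t/\eta)$ converge to those of $X_0$ on bounded time intervals. The tails are uniformly small, because equation 4.1 gives $\int_t^\infty|R|\lesssim\zeta(t)|a(t)|^2$.

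For example, if $A$ is scalar, then $V=-\frac23(\Xi/q)(\zeta^3-c^{3/2})$. The singular term $c^{3/2}$ has a coefficient that depends on the direction of $a$ unless $\Xi$ is a multiple of $q$. The following lemma turns this observation into an obstruction for arbitrary $A$.

**Lemma 3.** *Let $J$ be an exact completion of class $C^{1,\alpha}$ with $\alpha>1/2$, restricted to $W$, and put*

$$\Delta_\eta(c)=\eta^{-3}(C-J)(0,\eta\sqrt c).$$

*Let $a_s=e^{-sA}a_0$ with $a_0\ne0$, and let $\Psi$ satisfy*

$$\Psi''(c)=\frac12\int_{-\infty}^\infty(|a_s|^2+c)^{-3/2}\,\Xi(a_s)\,ds\qquad(c>0).$$

*Then the uniform distance on $[2,3]$ from $\Delta_\eta-\Psi$ to the affine functions tends to zero as $\eta\downarrow0$.*

**Proof.** Both $C$ and $J$ are continuous and conserved. Passing to the limit point of a trajectory gives

$$(C-J)(p)=\eta^3\Delta_\eta\big(-C(p)/\eta^2\big),\qquad p\in\mathcal O.\tag{5.2}$$

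Both are exact completions, so $\Delta_\eta=o(1/\eta)$ locally uniformly.

Fix a small $r_0>0$ and a large $\Lambda$, and let $\eta\downarrow0$. Constants in $O(\cdot)$ are independent of $\Lambda$ and $\eta$, whereas $O_\Lambda(\cdot)$ and $o(\cdot)$ may depend on $\Lambda$.

*Step 1: A short segment at a fixed distance from the origin.* Choose $\bar a$ on the curve $\{a_s\}$ with $|\bar a|=\Lambda$, and put $\bar p=(\bar a,\sqrt{\Lambda^2+1})$. For small $\eta$, we have $\eta\bar p\in\mathcal O$. Its backward trajectory stays in $\mathcal O$. By equation 4.1, after a finite time $t_\eta$ it reaches a point $p_1$ with $\zeta\in[r_0,2r_0]$.

By equation 4.6, $\omega=-\partial_\zeta(E+U_{t_\eta})(p_1)\asymp r_0$. Consider the segment

$$p_\xi=p_1+\big(0,\ \eta^2(\xi-1)/\omega\big),\qquad1\le\xi\le4.$$

It lies in $\mathcal O$, since $\partial_\zeta C<0$ along it. The smoothness of $J$ gives

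$$J(p_\xi)=\text{affine}(\xi)+O(\eta^{2+2\alpha})=\text{affine}(\xi)+o(\eta^3).\tag{5.3}$$

*Step 2: Its image.* Let $\eta\Gamma(\xi)$ be the position at time $t_\eta$ of the trajectory from $p_\xi$. Then $\Gamma(1)=\bar p$, and equation 4.3 gives $|\Gamma'|\lesssim|\Gamma|^{-1}$ and $|\Gamma''|\lesssim|\Gamma|^{-3}$. For large $\Lambda$, it follows that

$$|\Gamma|\asymp\Lambda,\qquad\Gamma'=O(\Lambda^{-1}),\qquad\Gamma''=O(\Lambda^{-3}).\tag{5.4}$$

The function $E(\eta\Gamma(\xi))=(E+U_{t_\eta})(p_\xi)$ has derivative $-\eta^2$ at $\xi=1$. By equation 4.6, with the exponent $1/2$ of theorem 1, its second derivative is $O(\eta^3/\Lambda)$ for small $\eta$. Hence

$$E(\eta\Gamma(\xi))=E(\eta\bar p)-\eta^2(\xi-1)+O(\eta^3/\Lambda).\tag{5.5}$$

In particular, $\zeta^2-|a|^2=\xi+O_\Lambda(\eta)$ at $\Gamma(\xi)$. Let $a(\xi)$ be the first component of $\Gamma(\xi)$. Equation 5.1 gives

$$U(\eta\Gamma(\xi))=\eta^3V(a(\xi),\xi)+o(\eta^3).\tag{5.6}$$

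*Step 3: The nonlinear part.* Each derivative of $V$ in $a$ produces an integrable factor $e^{-sA}$. For $|a|\le2\Lambda$ and $1\le c\le4$, we obtain

$$\partial_aV=O(\Lambda^2),\quad\partial_a^2V=O(\Lambda),\quad\partial_a\partial_cV=O(1),\quad\partial_a\partial_c^2V=O(1).$$

Together with equation 5.4, these bounds yield

$$\frac{d^2}{d\xi^2}V(a(\xi),\xi)=\partial_c^2V(\bar a,\xi)+O(\Lambda^{-1})=\Psi''(\xi)+O(\Lambda^{-1}).\tag{5.7}$$

The last equality holds because the part $|a_s|>\Lambda$ contributes $O(\Lambda^{-1})$ to $\Psi''$.

Now $C(p_\xi)=(E+U)(\eta\Gamma(\xi))$. Put $c(\xi)=-C(p_\xi)/\eta^2=\xi+O_\Lambda(\eta)$. Equations 5.2, 5.3, and 5.5 to 5.7 give

$$\Delta_\eta(c(\xi))=\Psi(\xi)+l(\xi)+O(\Lambda^{-1})+o(1)$$

with $l$ affine. Since $\Delta_\eta=o(1/\eta)$, the slope of $l$ is $o(1/\eta)$. We may therefore replace $\xi$ by $c(\xi)$ on the right at a cost of $o(1)$. The values $c(\xi)$ cover $[2,3]$, so the upper limit of the distance in question is $O(\Lambda^{-1})$. Since $\Lambda$ is arbitrary, the lemma follows. □

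**Proof of Theorem 2.** Suppose that condition 1 holds, so $\Xi=g_0q$ for a constant $g_0$. Since $X_0\zeta^3=-3\zeta^2q$, replacing $E$ by $E-\frac23g_0\zeta^3$ gives $DE=a\cdot O_3a$. Equation 4.5 then holds for every $\alpha<1$, and steps 1 and 2 of the proof of theorem 1 give condition 2. Condition 2 clearly implies condition 3.

Assume condition 3. The function $\Delta_\eta$ does not depend on $a_0$, so by lemma 3 neither does $\Psi''$ on $[2,3]$. Parameterize the curve $a_s$ by $r=|a_s|^2\in(0,\infty)$, and let $g(r)=\Xi(a_s)/q(a_s)$. This function is bounded and continuous. Since $dr=-2q\,ds$,

$$\Psi''(c)=\frac14\int_0^\infty(r+c)^{-3/2}g(r)\,dr.$$

If $a_0$ is a fixed eigenvector of $A$, then $g$ is a constant $g_0$. For any other $a_0$, it follows that

$$\int_0^\infty(r+c)^{-3/2}\big(g(r)-g_0\big)\,dr=0$$

for $c\in[2,3]$, and by analyticity for all $c>0$. The kernel is a constant multiple of $\int_0^\infty s^{1/2}e^{-s(r+c)}ds$. Applying uniqueness of the Laplace transform twice gives $g\equiv g_0$. Thus $\Xi=g_0q$, which is condition 1.

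It remains to prove the last assertion. Let $J$ be a $C^\infty$ conserved function with $J(\theta_1)=0$. Suppose that its restriction to the critical line vanishes to finite order, and take $k$ sufficiently large compared with that order.

The lowest nonzero homogeneous term of $J|_W$, of degree $l$, is conserved by $X_0$. On $\{\zeta>|a|\}$, it is therefore a multiple of $(\zeta^2-|a|^2)^{l/2}$. Being a polynomial, it has even degree $l=2j$. After normalization, $J|_W=E^j+P+O(\rho^{2j+2})$ with $P$ homogeneous of degree $2j+1$. The terms of degree $2j+2$ in $DJ=0$ give

$$X_0P=2j\,C_0^{\,j-1}\zeta^2\,\Xi .$$

If $j>1$, then $P$ is constant on each trajectory of $X_0$ in the cone $C_0=0$. These trajectories tend to the origin in one time direction. So $P$ vanishes at $\zeta=\pm|a|$ and is divisible by $C_0$. Cancelling repeatedly, we obtain a cubic

$$P=P_3(a)+\zeta P_2(a)+\zeta^2P_1(a)+P_0\zeta^3\qquad\text{with}\qquad X_0P=2j\,\zeta^2\Xi.$$

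The coefficient of $\zeta^0$ gives $P_2=0$, and that of $\zeta^2$ then gives $2j\,\Xi=-3P_0q$. This is condition 1.

Hence, if condition 1 fails, $J$ vanishes to infinite order along the critical line. By theorem 1, on an open cone with vertex $\theta_1$, each small initial displacement leads to a limit on that line within distance $O(|\theta-\theta_1|)$ of $\theta_1$. So $J$ vanishes to infinite order on an open cone, and its Taylor series is zero. □

## 6 Conclusion

We showed that the approximate integral at the edge of a Milnor-like attractor is the leading term of an exact conservation law. The law requires no homogeneity of the activation function and survives discretization, although it depends on the data and on the learning constant. Its gradient either has optimal Hölder exponent 1/2 or can be given every exponent below 1, and the matrix $HB$ decides between the two cases.

We have not determined when a $C^2$ completion exists in the exceptional case where $HB$ is scalar. Our argument also uses the definiteness of $H$ and the presence of only one redundant unit. Indefinite $H$, the case $H=0$, and several vanishing output weights remain for future study.

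## Appendix: Proofs of Lemma 2 and Proposition 3

**Proof of Lemma 2.** Consider the first stage, where $\zeta\asymp\rho$ and $\zeta$ is nonincreasing. By equation 4.1, $|a|\rho^j\lesssim\rho^{j-1}(-D|a|)$. For $j\ge1$, this gives equation 4.2 at once. For $j<0$, we use $\rho(s)\gtrsim|a(s)|+\rho(t)$ for $s\le t$, and compare with $\int_0^\infty(r+\rho(t))^{j-1}dr$.

To bound $\delta$, let $e=a\cdot\delta_a-\zeta\delta_\zeta$, which is half the variation of $C_0$. Then $|\delta|\lesssim|\delta_a|+|e|/\zeta$. Equation 3.2 implies $DC_0=a\cdot O_2a$, and therefore

$$|De|\lesssim|a|\zeta^2|\delta|.\tag{A.1}$$

The variational equation for $a$ is

$$D\delta_a=-\zeta A\delta_a-\delta_\zeta Aa+O\big(\zeta^2|\delta_a|+|a|\zeta|\delta|\big).\tag{A.2}$$

Put $Q=\delta_a\cdot A^{-1}\delta_a$. Including the discretization term, we have

$$DQ=-2\zeta|\delta_a|^2-2\delta_\zeta\,(a\cdot\delta_a)+O(\zeta^2|\delta|^2).$$

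Since $\delta_\zeta=(a\cdot\delta_a-e)/\zeta$, the middle term is at most $e^2/(2\zeta)$. In a small ball, there is thus a constant $K$ such that

$$DQ\le-\kappa\zeta\,\big(Q-Ke^2/\zeta^2\big).$$

Let $\bar e(t)=\sup_{s\le t}|e(s)|$ and $S(t)=\sup_{s\le t}\zeta(s)|\delta(s)|$. The last inequality gives $Q(t)\le\max\{Q(0),K\bar e(t)^2/\zeta(t)^2\}$, so $S\lesssim\rho_0+\bar e$. Equations A.1 and 4.2 give $\bar e\lesssim\rho_0+\rho_0S$. For small $\rho_0$, we conclude that $S\lesssim\rho_0$. Restarting at any time $s\le t$, every solution of the variational equation satisfies

$$|\delta(t)|\lesssim\frac{\rho(s)}{\rho(t)}|\delta(s)|.\tag{A.3}$$

Equation A.2 also gives $D|\delta_a|\le-\kappa\zeta|\delta_a|+K|a||\delta|$. For $-1\le j<0$, we multiply by the nonincreasing function $\zeta^{j+1}$ and integrate:

$$\int_0^t\zeta^{j+2}|\delta_a|\lesssim\rho_0^{j+1}+\rho_0\int_0^t|a|\rho^j\lesssim\rho_0\,\rho(t)^j.$$

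The case $j<-1$ follows from $j=-1$, since $\rho(s)\gtrsim\rho(t)$. This proves equation 4.4 in the first stage.

The second stage lasts for a time $O(1/\rho)$, with $\rho$ constant up to a bounded factor and $|\nabla X|\lesssim\rho$. By Gronwall's inequality, $|\delta|$ grows there by at most a bounded factor. Hence equations 4.2, 4.4, and A.3 remain valid up to time $t_*$.

Finally, $\delta^{(2)}$ solves the variational equation with zero initial value and forcing $\nabla^2X[\delta,\delta]$. Since $X(0,\zeta)=0$, this forcing is $O(|\delta_a||\delta|+|a||\delta|^2)$. Variation of constants and equation A.3 give

$$|\delta^{(2)}(t)|\lesssim\frac1{\rho(t)}\int_0^t\Big(\rho_0|\delta_a|+\rho_0^2\frac{|a|}\rho\Big)\lesssim\frac{\rho_0^2}{\rho(t)^3}.\qquad\square$$

**Proof of Proposition 3.** Up to a rescaling of the argument, $\varphi,\varphi',\varphi''$ are polynomials in $\tanh$ of degrees 1, 2, 3. Since $\tanh$ is transcendental and the input has a density, the functions

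$$\varphi(w^*\cdot x),\qquad x_i\,\varphi'(w^*\cdot x),\qquad x_ix_j\,\varphi''(w^*\cdot x)\quad(i\le j)$$

are linearly independent in $L^2$. We can therefore choose the residual $f_{(1)}(\cdot\,;\theta^*)-T$ orthogonal to the first two groups, with prescribed inner products against the third. This makes $\theta^*$ critical and realizes any $H$. Moreover, $M=M_0+\operatorname{diag}(H,0)$, where $M_0$ is a positive-definite Gram matrix independent of $T$.

The entries of $\det(M)\,HB$ are polynomials in $H$, so condition 1 is algebraic. It suffices to show that it does not hold identically. If it did, we could put $H=sH_0$, divide by $s$, and let $s\to0$. Then $H_0B_0$ would be scalar for every symmetric $H_0$, where $B_0$ is the matrix 3.1 computed from $M_0$. But $B_0$ is positive definite, because $N>0$ and $\mu\ge1/\mathbb E_x[\varphi(w^*\cdot x)^2]>2\varepsilon$. For $H_0$ of rank one, $H_0B_0$ has rank one, and so it is not scalar when $\nu\ge2$. □
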